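# Variable selection in generalized linear models is equivalent to variable selection in Gaussian regression up to the √n boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a sparse generalized linear model and a Gaussian regression with the same Fisher information support the same variable selection procedures. Consider $p$ sub-Gaussian covariates with a given joint distribution, of which at most $s$ have non-zero coefficients, and put $d=s\log(pn)$. Suppose $d\log^3n=o(\sqrt n)$. Then every procedure that selects and estimates $O(s)$ coefficients from $n$ observations of one model has a counterpart based on $\{1+o(1)\}n$ observations of the other. The selected sets and rounded estimates have the same distribution up to $o(1)$ in total variation, uniformly in the coefficients. No eigenvalue or minimum signal condition is needed, and $p$ may be far larger than $n$. The $\sqrt n$ boundary is sharp up to the logarithmic factor: above it, logistic regression can require of order $d\sqrt n$ observations to match $n$ Gaussian ones. The equivalence follows from a comparison theorem for general smooth models that does not involve the dimension.

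**Key words:** Asymptotic equivalence; Deficiency; Fisher information; Model selection; Oracle property; Summary statistics; Weak signals.

## 1 Introduction

Generalized linear models (GLMs) are the usual tool for relating a binary or count outcome to many covariates. In genetic association studies the covariates outnumber the subjects, neighbouring markers are strongly correlated, and most effects are close to the limit of detection. Selection errors then cannot be avoided, and one wants to know which error rates are attainable. Most precise answers have been obtained for Gaussian responses.

The theory of penalties such as LASSO (Tibshirani 1996), SCAD (Fan and Li 2001) and MCP (Zhang 2010) has been developed for GLMs one method at a time. The seamless $L_0$ (SELO) penalty is a clear example. Dicker et al. (2013) proved its oracle property in linear models when $p/n\to0$. Li et al. (2012) proved it in GLMs when $p^5/n\to0$, the rate of Fan and Peng (2004). They attributed the gap in part to the greater complexity of GLMs and left the case $p\gg n$ open. Their simulations concern weak signals, for which the correct model is often missed and an oracle property says little.

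Other work covers $p\gg n$. Van de Geer and Müller (2012) carried the oracle and selection properties of LASSO over to GLMs. Abramovich and Grinshtein (2016) obtained minimax rates up to constants. Li and Lu (2026) proved a Bernstein–von Mises theorem under conditions that give selection consistency. Each of these results concerns a particular procedure or loss. They do not decide whether the selection problem itself is different in a GLM.

That question belongs to the comparison of experiments (Le Cam 1986; Torgersen 1991). Following Brown and Low (1996) and Nussbaum (1996), Grama and Nussbaum (1998) proved that a nonparametric GLM is asymptotically equivalent to a variance-stabilized Gaussian regression. Theirs is the closest earlier result, and we use the same Gaussian model. Their coupling relies on a one-dimensional design and a Hölder-smooth regression function. A second related line of work is channel universality (Lesieur et al. 2015; Deshpande et al. 2015; Krzakala et al. 2016). It shows that the normalized mutual information in low-rank matrix estimation depends on the noise only through its Fisher information. It does not determine quantities such as the probability of selecting the true model.

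In this paper we compare all selection procedures at once. With $d=s\log(pn)$, we show that a procedure with at most $e^H$ possible outputs can be moved between a sparse GLM and its Gaussian counterpart, in either direction. The cost is a small fraction of the sample plus of order $d(\sqrt n+H\log^6n)$ further observations. The covariates may be dependent and their covariance matrix may be singular. For weak signals the counterpart can be taken to be a linear model, or the normal model for summary statistics used in genetics (Zhu and Stephens 2017). We also show that the term $d\sqrt n$ is necessary.

Section 2 defines the models and outlines the method. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methods

### 2.1 The GLM and its Gaussian counterparts

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ has a given distribution and may include an intercept. Given $X$, the response has density $f_t$ at $t=X^T\beta$, where $t$ ranges over an interval $J$. Write $S_t$ for the score of $f_t$ and $w(t)=E_tS_t^2$ for the GLM working weight. The Fisher information is
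$$\mathcal I(\beta)=E\{w(X^T\beta)XX^T\}.$$
We denote this experiment by $\mathcal P_n$.

Let $\Gamma$ be an antiderivative of $w^{1/2}$. The Gaussian regression $\mathcal G_n$ consists of $n$ copies of $(X,Z)$ with
$$Z=\Gamma(X^T\beta)+\xi,\qquad \xi\sim N(0,1)\text{ independent of }X.\tag{1}$$
It has the same information $\mathcal I(\beta)$. For logistic regression we take $\Gamma(t)=2\arctan(e^{t/2})-\pi/2$.

Near a fixed $\beta_0$ there are two simpler counterparts. The working linear model $\mathcal L_n$ consists of $n$ copies of $(X,Z)$ with
$$Z=w(X^T\beta_0)^{1/2}X^T\beta+\xi.\tag{2}$$
This is an ordinary linear model when $\beta_0$ contains only an intercept. The summary statistics model $\mathcal S_n$ consists of a single vector with distribution
$$N\{\mathcal I(\beta_0)(\beta-\beta_0),\ \mathcal I(\beta_0)/n\}.\tag{3}$$

### 2.2 Comparing models through their procedures

A *procedure* is a possibly randomized function of the data with finitely many values. It includes any tuning rule and any optimization algorithm. For example, the set selected by SELO with coordinate descent and BIC is a procedure. For experiments $\mathcal E$ and $\mathcal F$ with a common parameter set $\Theta$, define
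$$\delta_H(\mathcal E,\mathcal F)=\sup_T\inf_{T'}\sup_{\theta\in\Theta}\mathrm{TV}\{\mathrm{law}_\theta(T),\mathrm{law}_\theta(T')\}.\tag{4}$$
Here $T$ ranges over procedures in $\mathcal F$ with at most $e^H$ values, $T'$ ranges over procedures in $\mathcal E$ with the same set of values, and TV is total variation distance. This is the deficiency for problems with a bounded number of decisions (Torgersen 1991). When it is small, $\mathcal E$ can reproduce every such procedure in $\mathcal F$. Selecting $O(s)$ variables corresponds to $H=O(s\log p)$.

### 2.3 The replacement method

By the minimax theorem, it is enough to compare Bayes values. We smooth the maximum over decisions and exchange observations one at a time, as in Chatterjee (2006) and Chernozhukov et al. (2013). When $H$ is of order $d$, the usual third-derivative bound would require $d^3=o(n)$.

To get further, we add a few auxiliary observations, called *probes*, whose total information is negligible. Adding a little side information is a known device (Montanari 2008). Here the probes are designed so that the intermediate point in Taylor's formula is itself a probe. The gain from one more observation then becomes an average over pairs of competing decisions. For pairs that are far apart, we use exchangeability of the probes and matrix concentration. For pairs that are close, we use an entropy inequality whose error is a small multiple of the gain itself. Neither argument involves the dimension.

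## 3 Theoretical Properties

### 3.1 Problem setup and notation

Write $h(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ for the Hellinger distance. Throughout, $K\ge1$ is fixed, $1\le H\le n$, and
$$r^2=\min\Big\{\frac{\epsilon}{\sqrt n},\ \frac{\epsilon^4}{H\log^6n}\Big\}.\tag{5}$$
Constants $C$ and $c$ depend only on the constants in the stated conditions. In particular they do not depend on $p$ or $s$.

### 3.2 A comparison theorem free of the dimension

Consider two models $k=1,2$ with densities $f_{k,\theta}$, $\theta\in\Theta\cup\{0\}\subset\mathbb R^p$, possibly on different sample spaces. Let $\mathcal E_{k,n}$ consist of $n$ independent observations from model $k$. Under $f_{k,0}$, let $W_k$ be a score vector with mean zero and covariance $\mathcal I$, the same for both models. Put $|v|=(v^T\mathcal Iv)^{1/2}$. We need two conditions.

(A) For all $\theta\in\Theta$, $\ \|\sqrt{f_{k,\theta}}-\sqrt{f_{k,0}}\,(1+\theta^TW_k/2)\|_2\le K|\theta|^2$.

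(B) $W_k=S_kX_k$ for a scalar $S_k$ and a vector $X_k$, not necessarily independent. Under $f_{k,0}$ they satisfy $E\exp(|S_k|/K)\le2$, and $E\exp\{(v^TX_k)^2/K^2\}\le2$ whenever $|v|\le1$.

**Theorem 1** *Assume (A) and (B). There is a constant $C$ with the following property. If $n\ge C$, $n^{-1/2}\le\epsilon\le1/C$, and $|\theta|\le r$ on $\Theta$, then*
$$\delta_H(\mathcal E_{2,N},\mathcal E_{1,n})\le C\epsilon\qquad\text{for all }N\ge(1+C\epsilon)n.$$

Classical local asymptotic normality says that the Fisher information determines a model on neighbourhoods of radius $n^{-1/2}$ in a fixed dimension. Theorem 1 reaches radius $o(n^{-1/4})$ in any dimension, for procedures with up to $\exp(\sqrt n/\log^6n)$ values. The set $\Theta$ need not be sparse and may be the whole ball.

### 3.3 Equivalence for GLMs

Put $\|v\|=\{E(X^Tv)^2\}^{1/2}$. For GLMs we use the following conditions.

(C) $E\exp\{(X^Tv)^2/K^2\}\le2$ whenever $\|v\|\le1$.

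(D) The map $t\mapsto\sqrt{f_t}$ from $J$ to $L^2$ has a $K$-Lipschitz derivative $S_t\sqrt{f_t}/2$, and $E_t\exp(|S_t|/K)\le2$.

(E) For every $M$ there is $c_M>0$ such that $h(f_t,f_{t'})\ge c_M|t-t'|$ on $J\cap[-M,M]$.

(F) Every $\beta\in\Theta$ satisfies $\|\beta\|\le K$, and $X^T\beta\in J$ almost surely.

Condition (C) is preserved by linear transformations of $X$, so it places no restriction on correlations. Conditions (D) and (E) hold for logistic regression with $J=\mathbb R$. They also hold for every canonical GLM with known dispersion, including Poisson regression, when $J$ is a compact interval in the interior of the natural parameter space.

**Theorem 2** *Assume (C)–(F). There is a constant $C$ such that the following hold for $n\ge C$ and $n^{-1/2}\le\epsilon\le1/C$.*

*(i) [Sparse signals] Suppose every $\beta\in\Theta$ has at most $s$ non-zero entries, where $1\le s\le p$, and let $d=s\log(pn)$. If*
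$$N\ge(1+C\epsilon)n+Cd\max\{\sqrt n/\epsilon,\ H\log^6n/\epsilon^4\},\tag{6}$$
*then $\delta_H(\mathcal P_N,\mathcal G_n)\le C\epsilon$ and $\delta_H(\mathcal G_N,\mathcal P_n)\le C\epsilon$.*

*(ii) [Weak signals] Suppose $\beta_0\in\Theta$ and $\|\beta-\beta_0\|\le r/C$ on $\Theta$. If $N\ge(1+C\epsilon)n$, then $\delta_H(\mathcal E_N,\mathcal F_n)\le C\epsilon$ for any two models $\mathcal E,\mathcal F$ among $\mathcal P,\mathcal G,\mathcal L,\mathcal S$.*

A *sparse fit* consists of a selected set of $O(s)$ variables and their estimated coefficients, truncated to $[-n,n]$ and rounded to multiples of $n^{-2}$.

**Corollary 1** *In the setting of Theorem 2(i), suppose $\epsilon_n=(d^2\log^6n/n)^{1/5}\to0$. For every sparse fit based on $n$ observations of either $\mathcal P$ or $\mathcal G$, there is a sparse fit based on $\{1+O(\epsilon_n)\}n$ observations of the other model whose distribution is within $O(\epsilon_n)$ in total variation, uniformly on $\Theta$.*

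The two fits therefore have asymptotically the same probability of selecting the true model, the same joint distribution of false positives and false negatives, and the same risk under every bounded loss. Minimax lower bounds transfer as well. Under the eigenvalue bounds of Li et al. (2012), truncation and rounding are negligible, so the oracle property also transfers. Taking $s=p$ covers all $p$ with $p^2\log^8n=o(n)$, which includes their regime. For fixed $s$, $\log p$ may be nearly as large as $\sqrt n$.

### 3.4 The boundary is sharp

Split the covariates into two halves of size $p_0=p/2$. Let $X$ equal $\sqrt2(R,0)$ or $\sqrt2(0,R)$ with equal probability, where $R$ is a vector of $p_0$ independent random signs. Let $\Theta$ consist of the vectors with exactly $s$ non-zero entries, all in the same half and all equal to $\alpha>0$, where $s\alpha^2=30/\sqrt n$. For logistic regression, (C)–(F) then hold with absolute constants.

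**Theorem 3** *Let $n$ and $p$ be sufficiently large and $s^3\le p_0$. In this example, for every $N\le s\sqrt n\log(p_0)/45$,*
$$\delta_1(\mathcal P_N,\mathcal G_n)\ge0.4.$$
*The same holds with $\mathcal G_n$ replaced by the linear model (2) at $\beta_0=0$.*

The procedure that cannot be reproduced only reports which half contains the signals. When $p\ge n^c$, $s\log p_0$ is of order $d$. Hence the term $d\sqrt n$ in (6) is necessary.

For $H\le\sqrt n/\log^6n$, Theorems 2 and 3 match with no logarithmic gap. A fraction $o(1)$ of extra observations suffices when $d/\sqrt n\to0$, and in this example no constant multiple of $n$ suffices when $d/\sqrt n\to\infty$. Since $\|\beta\|^2=30/\sqrt n$, the radius $n^{-1/4}$ in Theorem 1 cannot be enlarged either.

## 4 Discussions

Below the $\sqrt n$ boundary, the distribution of the response affects variable selection only through the Fisher information, up to a vanishing fraction of the sample. Above the boundary, the distribution of the response can change the order of the required sample size.

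The counterpart of a procedure is obtained from the minimax theorem, and it may depend on $\Theta$ and on the distribution of $X$. We do not claim that it can be computed efficiently, or that the counterpart of SELO is SELO-GLM. Theorem 3 concerns the transfer of all procedures, so a particular property of a particular estimator may persist above the boundary.

We have not determined whether the factor $\log^3n$ can be removed for sparse fits, whether one can take $N=n$, or whether the restriction on the number of outputs is necessary under (C).

## Appendix

Throughout, $n$ is large and $\epsilon$ is small in terms of the constants in the conditions, and $O(\cdot)$ depends only on those constants. We use the standard bound
$$\mathrm{TV}(f^{\otimes N},f'^{\otimes N})\le\sqrt N\,h(f,f').\tag{A.1}$$
We also use Lemma 1 of Oliveira (2010). Let $y_1,\dots,y_m$ be i.i.d. vectors in a finite-dimensional Hilbert space, with norm at most $M$ and with $\|E\,y_1\otimes y_1\|_{op}\le1$. Then for $0<\epsilon\le1$,
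$$P\Big(\Big\|\frac1m\sum_jy_j\otimes y_j-E\,y_1\otimes y_1\Big\|_{op}\ge\epsilon\Big)\le4m^2\exp\Big(-\frac{m\epsilon^2}{24M^2}\Big).\tag{A.2}$$

### A.1. Proof of Theorem 1

Extra observations can be discarded, so only sample sizes up to $2n$ will occur. By (A), $h(f_{k,\theta},f_{k,\theta'})\le|\theta-\theta'|/2+2Kr^2$. By (A.1), replacing $\Theta$ with a finite $n^{-1}$-net of itself changes $\delta_H$ by $O(\epsilon)$. We therefore assume that $\Theta$ is finite.

Take a set $\mathcal A$ of at most $e^H$ decisions and utilities $u_a:\Theta\to[1,2]$, $a\in\mathcal A$. For a measure $\pi$ on $\Theta$, the Bayes value of an experiment with densities $f_\theta$ is
$$V(\mathcal E;\pi)=\int\max_a\sum_\theta\pi(\theta)u_a(\theta)f_\theta .$$
The first lemma is the classical randomization criterion.

**Lemma 1** *For finite $\Theta$, $\delta_H(\mathcal E,\mathcal F)=\sup\{V(\mathcal F;\pi)-V(\mathcal E;\pi)\}$, where the supremum is over probability measures $\pi$ and utilities as above.*

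*Proof* Expected utilities differ by at most the total variation distance, which gives "$\ge$".

For the converse, fix a procedure in $\mathcal F$ with output probabilities $Q_\theta(a)$. The arrays $Q'$ attainable in $\mathcal E$ form a convex set, and
$$\max_\theta\mathrm{TV}(Q_\theta,Q'_\theta)=\max_v\sum_{\theta,a}v(\theta,a)\{Q_\theta(a)-Q'_\theta(a)\}.$$
Here $v$ ranges over the compact convex set $\{v\ge0:\sum_\theta\max_av(\theta,a)\le1\}$. By the minimax theorem, the infimum over $Q'$ commutes with the maximum over $v$. Each $v$ can be written as $\pi(\theta)\{u_a(\theta)-1\}$, and for this $v$ the infimum is at most $V(\mathcal F;\pi)-V(\mathcal E;\pi)$. ∎

Fix $\pi$ and the utilities. Set
$$\Lambda=100\log n,\qquad\zeta=n^{-10},\qquad\kappa=K^2\Lambda,\qquad b=2\kappa\Lambda^{1/2}r,$$
$$q=H/\epsilon,\qquad\ell=\epsilon/(q\Lambda^{3/2}),\qquad m=\lfloor\epsilon^2/(\Lambda b^2)\rfloor .$$
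From (5), $r^2\ge n^{-4}$ and $b^2\le C\epsilon^4/(H\Lambda^3)$. It follows that
$$r\le b\le\epsilon,\quad b^2\le\epsilon\ell,\quad 2\le q\le n^{3/2},\quad2\le m\le n^4,\quad m\epsilon^2\ell^2/b^2\ge c\Lambda^2.\tag{A.3}$$

**Linearization.** From now on, all observations of type $k$ are drawn from $f_{k,0}$. Let $\tilde W_k=W_k1\{|S_k|\le K\Lambda\}$. By (B),
$$E\exp\{(v^T\tilde W_k)^2/\kappa^2\}\le2\qquad(|v|\le1).\tag{A.4}$$
Let $g^{(k)}(\theta)$ be $\theta^T\tilde W_k1\{|\theta^T\tilde W_k|\le b/2\}$ minus its mean. It is centred and bounded by $b$.

Each of the two truncations acts with probability at most $2e^{-\Lambda}$, and $\|\theta^TW_k\|_4\le Cr$. The Cauchy–Schwarz inequality therefore gives
$$\|g^{(k)}(\theta)-\theta^TW_k\|_2\le\zeta,\qquad\|g^{(k)}(\theta)-\theta^T\tilde W_k\|_2\le\zeta.\tag{A.5}$$
Also $\|g^{(k)}(\theta)\|_4\le Cr$, and $|\sqrt{1+x}-1-x/2|\le x^2$ for $|x|\le1/2$. With (A), this shows that the density $\{1+g^{(k)}(\theta)\}f_{k,0}$ is within Hellinger distance $Cr^2$ of $f_{k,\theta}$. By (A.1) and (5), passing to these *linearized* models changes Bayes values by $O(\epsilon)$.

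For a signed measure $\nu$ on $\Theta$, write $\nu(g)=\sum_\theta\nu(\theta)g(\theta)$ and $\bar\nu=\sum_\theta\nu(\theta)\theta$. If $\nu$ is fixed and $\sum_\theta|\nu(\theta)|\le2$, then (A.5) gives
$$E\,\nu(g^{(k)})^2=|\bar\nu|^2+O(\zeta),\qquad E(\bar\nu^T\tilde W_k)^2=|\bar\nu|^2+O(\zeta).\tag{A.6}$$

**Smoothing and probes.** For a positive measure $\mu$ on $\Theta$ put
$$\Psi(\mu)=\Big\{\sum_a\mu(u_a)^q\Big\}^{1/q}.$$
Then $\max_a\mu(u_a)\le\Psi(\mu)\le e^\epsilon\max_a\mu(u_a)\le4\mu(1)$.

Let $\mu^\circ$ be $\pi$ multiplied by $n_1$ independent copies of $1+g^{(1)}$ and $n_2$ independent copies of $1+g^{(2)}$. The linearized experiment with these sample sizes has Bayes value $E\max_a\mu^\circ(u_a)$, and $E\mu^\circ(1)=1$.

A *probe* is a triple $(k_j,g_j,t_j)$. The type $k_j$ is uniform on $\{1,2\}$, $g_j$ is a copy of $g^{(k_j)}$, and $t_j$ is independent of both with density $2(1-t)$ on $[0,1]$. Take $m$ i.i.d. probes, independent of $\mu^\circ$, and define
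$$\mu^-=\mu^\circ\prod_{j<m}(1+t_jg_j),\qquad F(n_1,n_2)=E\Psi(\mu^-).$$
At each $\theta$, the product has mean one and variance at most $(1+b^2)^m-1=O(\epsilon^2)$. Hence
$$F(n_1,n_2)=E\max_a\mu^\circ(u_a)+O(\epsilon).\tag{A.7}$$

The next lemma is the main step. It says that one more observation is worth nearly the same in the two models.

**Lemma 2** *Let $G_1=F(n_1+1,n_2)-F(n_1,n_2)$ and $G_2=F(n_1,n_2+1)-F(n_1,n_2)$. For all $n_1,n_2\ge0$,*
$$0\le G_1\le(1+C\epsilon)G_2+Cq\zeta.$$

*Proof* **Step 1: the gain as an average over pairs.** Write $g=g_m$, $t=t_m$ and $1_k=1\{k_m=k\}$. For $\tau\in[0,1]$ put $\mu_\tau=\mu^-(1+\tau g)$. Let $\mu=\mu_t$, which is symmetric in all $m$ probes.

Define a probability on $\mathcal A$ by $\rho_\tau(a)\propto\mu_\tau(u_a)^q$. Let $\omega_\tau=\rho_\tau\otimes\rho_\tau$, and write $\omega_\tau[\cdot]$ for the average over pairs $(a,a')$. Define
$$\pi_a=\frac{u_a\mu}{\mu(u_a)},\qquad\pi_a^-=\frac{u_a\mu^-}{\mu^-(u_a)},\qquad\nu=\pi_a-\pi_{a'},\qquad\nu^-=\pi_a^--\pi_{a'}^-.$$
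Finally put $x_a=\pi_a^-(g)\in[-b,b]$ and
$$U(\tau)=\omega_\tau[(x_a-x_{a'})^2]=\omega_\tau[\nu^-(g)^2].$$

Since $\mu_\tau(u_a)=\mu^-(u_a)(1+\tau x_a)$, differentiation gives
$$\frac{d^2}{d\tau^2}\Psi(\mu_\tau)=(q-1)\Psi(\mu_\tau)\operatorname{Var}_{\rho_\tau}\Big(\frac{x_a}{1+\tau x_a}\Big)=\{1+O(\epsilon)\}\frac{q-1}2\Psi(\mu_\tau)U(\tau).$$
We have $G_k=E\{\Psi(\mu_1)-\Psi(\mu_0)\mid k_m=k\}$. The first derivative at $\tau=0$ is linear in $g$, so it has mean zero. Taylor's formula has kernel $1-\tau$, which is half the density of $t$, and $P(k_m=k)=1/2$. Therefore
$$G_k=\{1+O(\epsilon)\}\frac{q-1}2T_k,\qquad T_k=E\big\{1_k\Psi(\mu)\,\omega_t[\nu^-(g)^2]\big\}.\tag{A.8}$$
In particular $G_k\ge0$. Put $T=T_1+T_2$.

**Step 2: near and far pairs.** The ratio $\pi_a/\pi_a^-=(1+tg)/(1+tx_a)$ is within $4b$ of one. By (A.3), every pair satisfies
$$|\nu(g)-\nu^-(g)|\le8b^2\le8\epsilon\ell,\qquad|\bar\nu-\bar\nu^-|\le8br\le8\epsilon\ell.\tag{A.9}$$
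Let $\varphi(\nu)=\min(1,\ell^2/|\bar\nu|^2)$. Its logarithm is a $(2/\ell)$-Lipschitz function of $|\bar\nu|$, so
$$\varphi(\nu)=\{1+O(\epsilon)\}\varphi(\nu^-).\tag{A.10}$$
Write $T_k=T_k^{\rm far}+T_k^{\rm near}$ by inserting the weights $1-\varphi(\nu)$ and $\varphi(\nu)$ into the average in (A.8).

**Step 3: far pairs.** Put
$$R^{\rm far}=E\{\Psi(\mu)\,\omega_t[(1-\varphi(\nu))|\bar\nu|^2]\}.$$
Only pairs with $|\bar\nu|>\ell$ contribute. For these pairs (A.9) gives
$$\nu^-(g)^2=\{1+O(\epsilon)\}\nu(g)^2+O(\epsilon)|\bar\nu|^2.$$
The objects $\mu$, $\omega_t$ and $\nu$ are symmetric in the probes. By exchangeability,
$$T_k^{\rm far}=\{1+O(\epsilon)\}E\big\{\Psi(\mu)\,\omega_t[(1-\varphi(\nu))\hat Q_k(\nu)]\big\}+O(\epsilon)R^{\rm far},\tag{A.11}$$
where $\hat Q_k(\nu)=m^{-1}\sum_{j\le m}1\{k_j=k\}\nu(g_j)^2$.

We now control $\hat Q_k(\nu)$ for all pairs at once. Condition on $\mu^\circ$, and put $\pi^\circ=\mu^\circ/\mu^\circ(1)$ and $L=\prod_{j\le m}(1+t_jg_j)$. At each $\theta$, $\log(1+t_jg_j)$ lies in $[-2b,2b]$ and has mean in $[-b^2,0]$. Hoeffding's lemma gives
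$$EL(\theta)^x\le\exp(3x^2mb^2)\le\exp(3x^2/\Lambda)\qquad(|x|\ge1).$$
By Jensen's inequality, $E\{\pi^\circ(L^2)^\Lambda\}\le e^{12\Lambda}$ and $E\{\pi^\circ(L)^{-\Lambda}\}\le e^{3\Lambda}$. Thus, outside an event of probability $2e^{-\Lambda}$, we have $\pi^\circ(L^2)\le e^{13}$ and $\pi^\circ(L)\ge e^{-4}$.

Because $1\le u_a\le2$, each $\pi_a$ has a density with respect to $\pi^\circ$ that lies between $0$ and $2L/\pi^\circ(L)$. Outside the same event, therefore, the density $D_\nu$ of every $\nu$ has norm at most $C$ in $L^2(\pi^\circ)$.

On $L^2(\pi^\circ)$ define the operator $Q_k=E(1\{k_j=k\}\,g_j\otimes g_j)$. Apply (A.2) to
$$y_j=1\{k_j=k\}(Q_k+\ell^2\,\mathrm{Id})^{-1/2}g_j,$$
with $M=b/\ell$. By (A.3), the failure probability is at most $e^{-\Lambda}$ for each $k$. When there is no failure, every pair satisfies
$$|\hat Q_k(\nu)-\langle D_\nu,Q_kD_\nu\rangle|\le\epsilon\{\langle D_\nu,Q_kD_\nu\rangle+\ell^2\langle D_\nu,D_\nu\rangle\}.$$
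By (A.6), $\langle D_\nu,Q_kD_\nu\rangle=|\bar\nu|^2/2+O(\zeta)$. Hence, outside an event $B$ of conditional probability at most $4e^{-\Lambda}$,
$$\hat Q_k(\nu)=\{1+O(\epsilon)\}|\bar\nu|^2/2+O(\zeta)\qquad\text{whenever }|\bar\nu|>\ell.$$

Both $\hat Q_k(\nu)$ and $|\bar\nu|^2$ are always at most one. By the Cauchy–Schwarz inequality, the contribution of $B$ is at most
$$E\{\Psi(\mu)1_B\}\le4E\{\mu^\circ(1)\pi^\circ(L)1_B\}\le Ce^{-\Lambda/2}.$$
Substituting into (A.11),
$$T_k^{\rm far}=\{1+O(\epsilon)\}R^{\rm far}/2+O(\zeta).\tag{A.12}$$

**Step 4: near pairs.** Let $\tilde W$ be the truncated score of the last probe, and put
$$z=\varphi(\nu^-)(\tilde W^T\bar\nu^-)^2,\qquad R^{\rm near}=E\{\Psi(\mu^-)\,\omega_0[\varphi(\nu^-)|\bar\nu^-|^2]\}.$$
Let $e(\theta)=g(\theta)-\theta^T\tilde W$. For every pair,
$$|\nu^-(g)-\tilde W^T\bar\nu^-|\le2\mu^-(|e|)/\mu^-(1).$$
The right side does not depend on the pair. By (A.5), its $L^2$ norm given $\mu^-$ is at most $2\zeta$. Using also (A.10) and $\Psi(\mu)=\{1+O(\epsilon)\}\Psi(\mu^-)$, we get
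$$T_k^{\rm near}=\{1+O(\epsilon)\}E\{1_k\Psi(\mu^-)\,\omega_t[z]\}+O(\zeta).\tag{A.13}$$

We next replace $\omega_t$ by $\omega_0$, which does not depend on the last probe. Let KL denote Kullback–Leibler divergence. Apply the entropy inequality $\omega_t[f]\le\mathrm{KL}(\omega_t\|\omega_0)+\log\omega_0[e^f]$ to $f=\pm\lambda z$, and use $\log x\le x-1$. Since $z\ge0$, this gives, for $\lambda>0$,
$$|\omega_t[z]-\omega_0[z]|\le\lambda^{-1}\mathrm{KL}(\omega_t\|\omega_0)+\lambda^{-1}\omega_0[e^{\lambda z}-1-\lambda z].\tag{A.14}$$
Take $\sigma=\kappa\ell$ and $\lambda=\epsilon/(\sigma^2\Lambda)$. Then $\sigma\le C$ and $\lambda^{-1}=K^4\epsilon/q^2$.

Consider the last term of (A.14). Since $\varphi(\nu^-)|\bar\nu^-|^2\le\ell^2$, (A.4) gives $E(e^{z/\sigma^2}\mid\mu^-)\le2$ for each pair. Treating the cases $z\le\sigma^2\Lambda$ and $z>\sigma^2\Lambda$ separately,
$$\lambda^{-1}(e^{\lambda z}-1-\lambda z)\le\epsilon z+ze^{\lambda z}1\{z>\sigma^2\Lambda\}\le\epsilon z+C\sigma^2e^{-\Lambda/2}e^{z/\sigma^2}.$$
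So this term is at most $\epsilon\,\omega_0[z]$ plus a quantity with conditional mean $O(\zeta)$.

For the entropy term, differentiation gives
$$\frac d{d\tau}\mathrm{KL}(\rho_\tau\|\rho_0)=q^2\operatorname{Cov}_{\rho_\tau}\Big\{\log(1+\tau x_a),\frac{x_a}{1+\tau x_a}\Big\}\le4q^2U(\tau).$$
The inequality holds because the two functions of $x_a$ have Lipschitz constants at most 2 and 4. Hence $\mathrm{KL}(\omega_t\|\omega_0)\le8q^2\int_0^tU(\tau)\,d\tau$. Averaging over $t$ alone,
$$E_t\int_0^tU(\tau)\,d\tau=\int_0^1(1-\tau)^2U(\tau)\,d\tau\le\tfrac12E_tU(t).$$
Since $\Psi(\mu^-)\le2\Psi(\mu)$, it follows that
$$\lambda^{-1}E\{\Psi(\mu^-)\mathrm{KL}(\omega_t\|\omega_0)\}\le8K^4\epsilon T.$$

Finally, independence of the last probe and (A.6) give $E\{1_k\Psi(\mu^-)\omega_0[z]\}=R^{\rm near}/2+O(\zeta)$. Combining these bounds with (A.13) and (A.14),
$$T_k^{\rm near}=\{1+O(\epsilon)\}R^{\rm near}/2+O(\epsilon)T+O(\zeta).\tag{A.15}$$

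**Step 5: conclusion.** The number $R=R^{\rm far}+R^{\rm near}$ does not depend on $k$. By (A.12) and (A.15),
$$T_k=\{1+O(\epsilon)\}R/2+O(\epsilon)T+O(\zeta).$$
Summing over $k$ gives $R=\{1+O(\epsilon)\}T+O(\zeta)$. Hence $T_k=\{1+O(\epsilon)\}T/2+O(\zeta)$ for both $k$, and so $T_1\le(1+C\epsilon)T_2+C\zeta$. The lemma now follows from (A.8). ∎

We can now finish the proof of Theorem 1. Let $\gamma=1/(1+C\epsilon)$, with $C$ from Lemma 2. The lemma gives
$$F(n_1,n_2+1)\ge\gamma F(n_1+1,n_2)+(1-\gamma)F(n_1,n_2)-Cq\zeta.$$
Take $N=\lceil(1+\epsilon)n/\gamma\rceil$, so that $N=\{1+O(\epsilon)\}n\le2n$. Applying the inequality $N$ times,
$$F(0,N)\ge EF(N_1,0)-CNq\zeta,\qquad N_1\sim\mathrm{Binomial}(N,\gamma).$$
Here $EN_1\ge(1+\epsilon)n$ and $\operatorname{Var}N_1\le C\epsilon n$. Chebyshev's inequality gives $P(N_1<n)\le C/(\epsilon n)\le C\epsilon$.

The function $F(\cdot,0)$ is nondecreasing with values in $[0,4]$, and $Nq\zeta\le\epsilon$. Therefore $F(0,N)\ge F(n,0)-C\epsilon$. By (A.7) and the linearization,
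$$V(\mathcal E_{2,N};\pi)\ge V(\mathcal E_{1,n};\pi)-C\epsilon.$$
This holds for all $\pi$ and all utilities, so Lemma 1 completes the proof. ∎

### A.2. Proof of Theorem 2 and Corollary 1

By (D), $w^{1/2}$ is bounded and Lipschitz. By (E), $w\ge4c_{M+1}^2$ on $J\cap[-M,M]$. The square root of the $N(x,1)$ density has bounded first and second derivatives in $x$, as a map into $L^2$. It follows that the family $N\{\Gamma(t),1\}$ also satisfies (D) and (E), with other constants and with the same $w$. The next lemma therefore applies to both $\mathcal P$ and $\mathcal G$.

**Lemma 3** *Assume (C)–(F), and let $P_\beta$ be the law of one observation. For $\beta,\beta_0\in\Theta$ and all $v$,*
$$c\|v\|^2\le v^T\mathcal I(\beta_0)v\le C\|v\|^2,\qquad c\|\beta-\beta_0\|\le h(P_\beta,P_{\beta_0})\le C\|\beta-\beta_0\|.$$
*Moreover, (A) and (B) hold for $\theta=\beta-\beta_0$ and $\mathcal I=\mathcal I(\beta_0)$, with a constant that does not depend on $\beta_0$.*

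*Proof* The upper bounds follow from the boundedness of $w$.

For the lower bounds, let $B$ be the event that $|X^T\beta|$ and $|X^T\beta_0|$ are both at most $M$. By (F), $P(B^c)\le2K^2/M^2$. By (C), $E(X^Tv)^4\le C\|v\|^4$. For a large constant $M$, the Cauchy–Schwarz inequality then gives $E\{(X^Tv)^21_B\}\ge\|v\|^2/2$. Both lower bounds follow from (E).

The score is $W=S_{X^T\beta_0}X$. It has mean zero because $\|\sqrt{f_t}\|_2$ is constant in $t$. Condition (B) follows from (C), (D) and the equivalence of $|\cdot|$ and $\|\cdot\|$. By (D), the remainder in (A) is at most $(K/2)\{E(X^T\theta)^4\}^{1/2}\le C|\theta|^2$. ∎

*Proof of (ii).* Lemma 3 verifies (A) and (B) for $\mathcal P$ and $\mathcal G$.

Model (2) is a normal shift given $X$, with score $\xi\,w(X^T\beta_0)^{1/2}X$. The same calculation verifies (A) and (B) for it.

By sufficiency, model (3) is equivalent to $n$ independent observations from $N(\mathcal I\theta,\mathcal I)$, where $\mathcal I=\mathcal I(\beta_0)$. One such observation $W$ has likelihood ratio $\exp(\theta^TW-|\theta|^2/2)$. This gives (A), and (B) holds with scalar factor one.

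All four models have information $\mathcal I(\beta_0)$, and $\|\theta\|\le r/C$ implies $|\theta|\le r$. Theorem 1 applies to each ordered pair. ∎

*Proof of (i).* We localize with a pilot sample, as in Nussbaum (1996). Let $(\mathcal E,\mathcal F)$ be $(\mathcal P,\mathcal G)$ or $(\mathcal G,\mathcal P)$. Let $N'=\lceil(1+C\epsilon)n\rceil$ be as in part (ii), and let $n_0=\lceil C_0d/r^2\rceil$ for a large constant $C_0$. It is enough to treat $N=n_0+N'$, which is at most $C(pn)^6$.

For each of the at most $p^s$ supports, the parameters lie in a ball of radius $K$ in dimension at most $s$. Hence $\Theta$ contains a $(pn)^{-5}$-net for $\|\cdot\|$ with at most $e^{C_1d}$ points, where $C_1$ does not depend on $C_0$. By Lemma 3 and (A.1), replacing $\Theta$ with this net costs $O(\epsilon)$.

Let $\hat\beta$ maximize the likelihood of $\mathcal E_{n_0}$ over the net. Markov's inequality for the square root of the likelihood ratio gives
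$$P_\beta(\hat\beta=\beta')\le\exp\{-n_0h^2(P_\beta,P_{\beta'})/2\}.$$
Let $\hat B=\{\beta:\|\beta-\hat\beta\|\le r/C\}$, with $C$ from part (ii). By Lemma 3 and a union bound,
$$P_\beta(\beta\notin\hat B)\le\exp(C_1d-cn_0r^2)\le1/n$$
when $C_0$ is large.

Fix a prior $\pi$ and utilities, and let $\hat\pi$ be the posterior given the pilot sample. The Bayes value is monotone, subadditive and positively homogeneous in the prior. Part (ii), centred at $\hat\beta$, and Lemma 1 give
$$V(\mathcal F_n;\hat\pi)\le V(\mathcal F_n;\hat\pi1_{\hat B})+2\hat\pi(\hat B^c)\le V(\mathcal E_{N'};\hat\pi)+C\epsilon+2\hat\pi(\hat B^c).$$
Now average over the pilot sample. Additional data cannot lower a Bayes value, so $V(\mathcal F_n;\pi)\le EV(\mathcal F_n;\hat\pi)$. Also $EV(\mathcal E_{N'};\hat\pi)=V(\mathcal E_N;\pi)$ and $E\hat\pi(\hat B^c)\le1/n$. Hence $V(\mathcal F_n;\pi)\le V(\mathcal E_N;\pi)+C\epsilon$, and Lemma 1 gives the result. ∎

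*Proof of Corollary 1.* There are at most $(1+3pn^3)^{O(s)}$ sparse fits, so we can take $H=O(d)$, which is at most $n$ for large $n$. Take $\epsilon=\epsilon_n\ge n^{-1/5}$. Then $d/\sqrt n\le\epsilon^{5/2}$ and $dH\log^6n/n=O(\epsilon^5)$. The right side of (6) is therefore $\{1+O(\epsilon)\}n$. ∎

### A.3. Proof of Theorem 3

The construction adapts the $n^{-1/4}$ detection boundary of Ingster et al. (2010). Squared Gaussian responses reveal the size of the signal, whereas a binary response has no such second moment to offer.

*The Gaussian models.* Let $e_i=1$ if $X_i$ is supported on the first half, and $e_i=-1$ otherwise. Report the first half if $\sum_ie_iZ_i^2>0$, and the second half otherwise.

By symmetry, suppose that the signals are in the first half. Given $e_i=1$, $X_i^T\beta$ has second moment $60/\sqrt n$ and fourth moment $O(1/n)$. Given $e_i=-1$, it is zero. Since $\Gamma(t)^2=t^2/4+O(t^4)$, both (1) and (2) give
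$$E(e_iZ_i^2)=7.5/\sqrt n+O(1/n),\qquad\operatorname{Var}(e_iZ_i^2)\le3+o(1).$$
By Chebyshev's inequality, the error probability is at most $3/7.5^2+o(1)<0.06$, uniformly on $\Theta$.

*The logistic model.* Relative to $\beta=0$, one observation has likelihood ratio $1+(2Y-1)\tanh(X^T\beta/2)$.

Let $\beta$ and $\beta'$ have supports $A$ and $A'$ in the same half. Condition on that half being active and on the signs $R_j$, $j\in A\cap A'$. Then $\tanh(X^T\beta/2)$ and $\tanh(X^T\beta'/2)$ are independent. Their common conditional mean is an odd, 1-Lipschitz function of $(\alpha/\sqrt2)\sum_{j\in A\cap A'}R_j$. The half is active with probability $1/2$, so
$$0\le E\{\tanh(X^T\beta/2)\tanh(X^T\beta'/2)\}\le\alpha^2|A\cap A'|/4.$$

Mix the law of $N$ observations over a uniformly chosen support in one half. Let $\chi^2$ be the chi-square divergence of this mixture from the law at $\beta=0$. Put $\lambda=N\alpha^2/4$, so that $\lambda\le(\log p_0)/6$. A uniform support contains a given set of $j$ indices with probability at most $(s/p_0)^j$. Hence, for independent uniform $A$ and $A'$,
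$$1+\chi^2\le Ee^{\lambda|A\cap A'|}\le\{1+(e^\lambda-1)s/p_0\}^s\le\exp(s^2p_0^{-5/6})\le\exp(p_0^{-1/6}).$$

The mixtures for the two halves are therefore within $o(1)$ of each other in total variation as $p\to\infty$. Every procedure in $\mathcal P_N$ reports the wrong half with probability at least $1/2-o(1)$ at some $\beta\in\Theta$. At that $\beta$, its distribution differs from that of the Gaussian procedure by at least $0.44-o(1)\ge0.4$. ∎
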